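\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\bP}{\overline{\Phi}}

\begin{document}

\title{\bf Comparison Inequalities with Constant One for Bounded Random Vectors and Large Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S$ and $T$ be sums of $n$ independent random vectors in $\R^k$ whose supports have diameter at most one. Suppose that each summand of $S$ is smaller in the convex order than the corresponding summand of $T$. We prove that $S$ is no more likely to leave the $c$-neighborhood of a convex set $A$ than $T$ is to leave $A$, in two cases. If $A$ contains the covariance ellipsoid of $S$ of radius $\sqrt k+1$, the margin $c$ depends only on $k$. If $\Pr\{T\in A\}\ge1/2$, it depends only on $k$ and the condition number of the covariance matrix of $T$, assumed nonsingular; the value $1/2$ cannot be lowered. It follows that, for such sets and up to a margin independent of $n$, the multinomial distribution is the worst case among all sums of independent random vectors in a simplex with a given common mean.
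\end{abstract}

\section{Introduction}

How far can an average of independent bounded random vectors stray from its mean? To be definite, let $X_1,\dots,X_n$ be independent, with values in the simplex
\[
\Delta=\Big\{x\in\R^k:\ x_1,\dots,x_k\ge0,\ \ x_0:=1-\sum_{\ell=1}^kx_\ell\ge0\Big\},
\]
and let their average $\overline X_n$ have mean $\mu$. Extending an inequality of Hoeffding \cite{Hoeffding}, Chen \cite{Chen} proved that
\begin{equation}\label{chen}
\Pr\{\overline X_n\ge z\}\le\prod_{\ell=0}^k\Big(\frac{\mu_\ell}{z_\ell}\Big)^{nz_\ell}\qquad\text{for } z\ge\mu \text{ in the interior of }\Delta,
\end{equation}
with a similar bound for $z\le\mu$. Vectors are compared coordinatewise. The proof has two steps. The moment generating function of the sum is bounded by that of a multinomial vector $M$, and then Markov's inequality is applied. The second step is wasteful even for $M$ itself. The first suggests a much stronger statement: the multinomial distribution should be the worst case for the \emph{probabilities} of deviations. If so, every exact computation or inequality for $M$ would apply to general bounded vectors.

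The standard way to pass from expectations of convex functions to probabilities costs a constant factor. For $k=1$, Bentkus \cite{Bentkus04} bounded the tail of the sum at integer points by $e$ times the binomial tail. Building on work of Eaton \cite{Eaton}, Pinelis \cite{Pinelis} bounded the tails of weighted sums, and of their Euclidean norms, by $2e^3/9$ times normal and chi-square tails. The factor missing from the scalar Chernoff bound was found by Talagrand \cite{Talagrand}; see also Fan, Grama and Liu \cite{FGL}. The binomial bounds of Zubkov and Serov \cite{ZS} show that a multiplicative error can sometimes be traded for a bounded shift of the argument.

In several dimensions, comparisons with constant one are classical for Gaussian vectors. Decreasing the covariance increases the probability of a symmetric convex set \cite{Anderson}. By Ehrhard's inequality \cite{Ehrhard}, the same is true for any convex set of probability at least $1/2$. These facts can be carried over to bounded summands by Zaitsev's Gaussian approximation \cite{Zaitsev}, which has an additive error $Ce^{-r/C}$ when sets are enlarged by $r$. But absorbing this error requires a margin that grows with $\ln n$ and with the logarithm of the reciprocal of the tail probability. For large deviations that margin is of order $n$.

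In this paper we prove a comparison with constant one, no additive error, and a margin that depends neither on $n$ nor on the size of the tail. It applies to any two sums of independent bounded vectors whose summands are in convex order, and to any convex set that contains a fixed multiple of the covariance ellipsoid. With a margin that depends also on a condition number, it applies to all convex sets of probability at least $1/2$. We know of no earlier result of this kind in dimension two or more.

The idea is to regard the larger sum as the smaller one plus conditionally centered noise. We replace the smaller sum, \emph{together with the conditional covariance of the noise}, by a nearby log-concave vector, and then condition on a ray from the mean. On each ray, the noise carries at least as much mass outward across a supporting hyperplane as it carries inward, up to a bounded shift.

Section 2 states the comparison theorems, and Section 3 applies them. Sections 4 and 5 contain the proofs.

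\section{Main Results}

We write $|x|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and
\[
A^{+r}=\{x:\dist(x,A)\le r\}.
\]
The relation $X\le_{\rm cx}Y$ means that $\E f(X)\le\E f(Y)$ for every convex function $f$. Our assumption is the following.

\begin{itemize}
\item[(H)] $X_1,\dots,X_n$ are independent random vectors in $\R^k$, and so are $Y_1,\dots,Y_n$. For each $i$, the support of $Y_i$ has diameter at most $1$, and $X_i\le_{\rm cx}Y_i$.
\end{itemize}

Put $S=\sum_iX_i$ and $T=\sum_iY_i$. These have the same mean, and their covariance matrices satisfy $\Sigma_S\preceq\Sigma_T$. The summands need not be identically distributed, and they may be discrete or degenerate.

\begin{theorem}\label{main}
For each $k$ there is a constant $c_k$ with the following property. If (H) holds and $A$ is a convex Borel set containing the ellipsoid
\[
\big\{\E S+\Sigma_S^{1/2}z:\ |z|\le\sqrt k+1\big\},
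\]
then
\[
\Pr\{S\notin A^{+c_k}\}\le\Pr\{T\notin A\}.
\]
\end{theorem}

Since $\Sigma_S\preceq\Sigma_T$, it is enough that $A$ contain the corresponding ellipsoid for $T$.

\begin{theorem}\label{half}
For each $k$ there is a constant $c_k'$ with the following property. Suppose that (H) holds and that $\Sigma_T$ is nonsingular, and let $\kappa^2$ be the ratio of its largest eigenvalue to its smallest. If $A$ is a convex Borel set with $\Pr\{T\in A\}\ge1/2$, then
\[
\Pr\{S\notin A^{+c_k'\kappa}\}\le\Pr\{T\notin A\}.
\]
\end{theorem}

In particular, in the setting of Theorem \ref{half}, let $f$ be convex and $1$-Lipschitz and let $x$ be at least a median of $f(T)$. Then
\[
\Pr\{f(S)>x+c_k'\kappa\}\le\Pr\{f(T)>x\}.
\]
So all upper quantiles of such statistics are ordered, up to a constant.

The value $1/2$ is optimal. Take $k=1$, $X_i=0$, $Y_i=\pm1/2$ with equal probabilities, and $A=[\varepsilon\sqrt n,\infty)$. For small $\varepsilon$ and large $n$, $\Pr\{T\in A\}$ is close to $1/2$, while $S$ is at distance $\varepsilon\sqrt n$ from $A$. Also, the margin cannot be omitted from either theorem. Take $n=k=1$ and $A=(-\infty,1/4]$, and let $Y_1$ and $2X_1$ be Bernoulli variables with means $0.01$ and $0.02$.

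We do not compute $c_k$ or $c_k'$, and we do not know whether the factor $\kappa$ is needed.

\section{Applications}

\subsection{Multinomial Distribution}

Let $X_i$ take values in $\Delta$. Given $X_i=x$, let $Y_i$ be the $\ell$th unit vector with probability $x_\ell$, and $0$ with probability $x_0$. Then $X_i\le_{\rm cx}Y_i$ by Jensen's inequality. After scaling by the diameter of $\Delta$, Theorems \ref{main} and \ref{half} give the next result.

\begin{theorem}\label{mult}
Let $X_1,\dots,X_n$ be independent random vectors in $\Delta$ with a common mean $\mu$ in the interior of $\Delta$. Let $M=(M_1,\dots,M_k)$, where $(M_0,\dots,M_k)$ is multinomial with parameters $n$ and $(\mu_0,\dots,\mu_k)$. For a convex Borel set $A\subset\R^k$, the inequality
\begin{equation}\label{multineq}
\Pr\{\overline X_n\notin A^{+c/n}\}\le\Pr\{M/n\notin A\}
\end{equation}
holds in each of the following cases:
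\begin{itemize}
\item[(i)] with $c$ depending only on $k$, if $A$ contains Pearson's ellipsoid
\[
\Big\{z\in\R^k:\ n\sum_{\ell=0}^k\frac{(z_\ell-\mu_\ell)^2}{\mu_\ell}\le(\sqrt k+1)^2\Big\};
\]
\item[(ii)] with $c$ depending only on $k$ and $\mu$, if $\Pr\{M/n\in A\}\ge1/2$.
\end{itemize}
\end{theorem}

Let $\Pi(A)$ be the supremum of $\Pr\{\overline X_n\notin A\}$ over all distributions allowed in Theorem \ref{mult}. The multinomial is one of them, so for the sets in the theorem
\[
\Pi(A^{+c/n})\le\Pr\{M/n\notin A\}\le\Pi(A).
\]
This solves the extremal problem up to a displacement of order $1/n$.

If the means of the $X_i$ differ, Theorems \ref{main} and \ref{half} compare their sum with a sum of independent vertex-valued vectors having the same individual means. In that case we make no claim about the multinomial distribution with the averaged mean.

\subsection{Orthants and Confidence Regions}

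Inequality (\ref{chen}) concerns orthants that point away from the mean. Theorem \ref{mult} treats orthants that contain it. If $z_\ell\ge\mu_\ell+(\sqrt k+1)\sqrt{\mu_\ell(1-\mu_\ell)/n}$ for $1\le\ell\le k$, then part (i) gives
\[
\Pr\big\{\overline X_n\le z+\tfrac cn(1,\dots,1)\big\}\ge\Pr\{M\le nz\}.
\]
This applies, for instance, to samples from any Dirichlet distribution with mean $\mu$.

Next, for each interior $\mu$ let $A(\mu)$ be the acceptance region, in terms of $M/n$, of a multinomial test of level $\alpha$. Suppose that $A(\mu)$ is convex and contains the ellipsoid in (i). By (\ref{multineq}), the region $\{\mu:\overline X_n\in A(\mu)^{+c/n}\}$ has coverage at least $1-\alpha$ for all independent observations in $\Delta$ with a common interior mean, and for every $n$. Conversely, a region based on $\overline X_n$ that is valid for this class must be valid for the multinomial. So for such regions, dropping the multinomial model costs only the margin $c/n$.

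\section{Proof of Theorem \ref{main}}

The letter $C$ denotes positive constants that may change from line to line. They depend only on the dimension and on an exponent $R$, which is eventually chosen as a function of the dimension. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bP=1-\Phi$.

We use two theorems of Strassen \cite{Strassen}. First, if $X\le_{\rm cx}Y$, there is a coupling with $\E[Y\mid X]=X$. Second, if $\Pr\{U\in F\}\le\Pr\{U'\in F^{+r}\}$ for all closed $F$, there is a coupling with $|U-U'|\le r$. We also use the Pr\'ekopa--Leindler inequality, and its consequence that marginals and convolutions of log-concave densities are log-concave \cite{Prekopa}.

\subsection{A Log-Concave Model for a Sum}\label{model}

In this subsection $W$ is a centered sum of finitely many independent random vectors in $\R^d$, each with support of diameter at most $1$. Its covariance matrix is assumed nonsingular. Define
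\[
\Lambda(u)=\ln\E e^{u\cdot W},\qquad I(x)=\sup_u\{u\cdot x-\Lambda(u)\}.
\]
The gradient $\nabla\Lambda$ maps $\R^d$ onto the interior $\Omega$ of the convex hull of the support of $W$. Let $\wt W$ have density proportional to $e^{-I}$ on $\Omega$. This is the saddlepoint density of Daniels \cite{Daniels} without its determinant factor. We shall couple $W$ and $\wt W$ within a bounded distance, first after adding Gaussian noise to both.

To \emph{tilt} a law by $u$ is to multiply it by $e^{u\cdot x}$ and normalize. Tilting preserves the independence and the supports of the summands. Bounding third central moments by variances therefore gives $|D^3\Lambda(u)[a,b,b]|\le|a|\,D^2\Lambda(u)[b,b]$, which is self-concordance in the sense of Bach \cite{Bach}. Let $s\ge64$ be a constant, to be fixed in Lemma \ref{fourier}. Put $K(u)=\Lambda(u)+s|u|^2/2$ and $H=\nabla^2K$. Then
\begin{equation}\label{sc}
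s\,\Id\preceq H(u)\preceq e^{|u-v|}H(v),\qquad \nabla^2\Lambda(u)\preceq e^{|u-v|}\nabla^2\Lambda(v).
\end{equation}
Choose orthonormal coordinates in which $H(0)$ is diagonal, with entries $\sigma_1^2\ge\dots\ge\sigma_d^2$.

The $\sigma_j$ may be of very different sizes, so we add the coordinates one at a time. At \emph{level} $j$ we restrict $K$ and $H$ to the span $\R^j$ of the first $j$ basis vectors, and use the following notation.
\begin{itemize}
\item $\sigma=\sigma_j$, $J$ is the Legendre transform of $K$ on $\R^j$, and $\theta=\nabla J$.
\item $p$ and $q$ are the densities of the first $j$ coordinates of $W+\sqrt s\,G$ and of $\wt W+\sqrt s\,G$, where $G$ is an independent standard normal vector.
\item $w_R(x)=e^{-J(x)+R|\theta(x)|}\prod_{i\le j}(2\pi\sigma_i^2)^{-1/2}$ for real $R$.
\end{itemize}
A prime on one of these symbols refers to level $j-1$. At level $0$, $w_R=1$.

We have $\theta(0)=0$ and $\nabla\theta=H(\theta)^{-1}$, whose norm is at most $\min(1/s,\,e^{|\theta|}/\sigma^2)$. Strong convexity gives $K(v)-v\cdot x+J(x)\ge s|v-\theta(x)|^2/2$. Hence, for $R\ge0$ and all $x,v$,
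\begin{equation}\label{linear}
-J(x)+R|\theta(x)|\le K(v)-v\cdot x+R|v|+R^2/(2s).
\end{equation}

Now let $u=\theta(x_0)$, and let $\lambda^2$ be the smallest eigenvalue of $H(u)$. If $r=|H(u)^{-1/2}y|\le\lambda/4$, then
\begin{equation}\label{local}
|\theta(x_0+y)-u|\le\frac{2r}\lambda,\qquad \Big|J(x_0+y)-J(x_0)-u\cdot y-\frac{r^2}2\Big|\le\frac{2r^3}\lambda .
\end{equation}
Indeed, as long as $|\theta-u|\le1/2$ on the segment from $x_0$ to $x_0+y$, (\ref{sc}) gives $|H(\theta)^{-1}y|\le e^{1/2}r/\lambda<1/2$. So this holds on the whole segment, which proves the first bound. The second follows from (\ref{sc}) and Taylor's formula.

Let $p_u$ be the density obtained by tilting $p$ by $u$ and centering, so that
\begin{equation}\label{tilt}
p(x_0+y)=e^{-J(x_0)-u\cdot y}p_u(y).
\end{equation}
Let $\gamma_u$ be the centered normal density with the same covariance $H(u)$.

\begin{lemma}\label{fourier}
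One can choose $s$, depending only on $d$, so that at every level, for every $u$ and every compactly supported Lipschitz function $g$,
\[
\|p_u-\gamma_u\|_\infty\le\frac{\gamma_u(0)}2,\qquad
\Big|\int g\,(p_u-\gamma_u)\Big|\le C\gamma_u(0)\Big(\|\nabla g\|_1+\frac{\|g\|_1}{\lambda}\Big).
\]
\end{lemma}

\begin{proof}
The constants in this proof do not depend on $s$. Let $\varphi$ be the characteristic function of the tilted, centered sum without the Gaussian term, and let $\Sigma=H(u)-s\,\Id$ be its covariance. Put $Q(\xi)=\xi^\top H(u)\xi$. For $|\xi|\le1/2$, expanding each factor of $\varphi$ gives
\[
\big|\ln\varphi(\xi)+\xi^\top\Sigma\xi/2\big|\le|\xi|\,\xi^\top\Sigma\xi/3.
\]
Thus the Fourier transforms satisfy $|\wh p_u-\wh\gamma_u|\le\lambda^{-1}Q^{3/2}e^{-Q/3}$ there, and
\begin{equation}\label{low}
\int_{|\xi|\le1/2}|\wh p_u-\wh\gamma_u|\le C\gamma_u(0)/\lambda .
\end{equation}

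For the other frequencies we use the subadditivity argument familiar from Hal\'asz \cite{Halasz}. Let $D_i$ be the difference of two independent copies of the $i$th tilted summand, and define $N\ge0$ by
\[
N(\xi)^2=\sum_i\E[1-\cos(\xi\cdot D_i)].
\]
The function $N$ is even and subadditive, and $|\varphi|\le e^{-N^2/2}$. Also $N(\xi)^2\ge\frac23\xi^\top\Sigma\xi$ for $|\xi|\le1$. On a cube of diameter $s^{-1/2}$, let $\xi_0$ minimize $N$. Then $N(\xi-\xi_0)\le2N(\xi)$ on the cube, so $|\varphi(\xi)|\le2e^{-Q(\xi-\xi_0)/12}$. The integral of $|\varphi|$ over the cube is therefore at most $C\gamma_u(0)$. Summing over a grid of such cubes with the weight $e^{-s|\xi|^2/2}$ yields
\[
\int_{|\xi|>1/2}|\wh p_u|\le Ce^{-s/16}\gamma_u(0).
\]
The same bound is immediate for $\wh\gamma_u$. Since $\lambda\ge\sqrt s$, Fourier inversion gives the first claim for large $s$.

Fix a symmetric probability density $\psi$ with a finite first moment and with Fourier transform supported in $|\xi|\le1/2$. Then
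\[
\int g\,(p_u-\gamma_u)=\int(g-g*\psi)(p_u-\gamma_u)+\int g\,[(p_u-\gamma_u)*\psi].
\]
For the first term use the first claim and $\|g-g*\psi\|_1\le C\|\nabla g\|_1$. For the second use (\ref{low}).
\end{proof}

\begin{lemma}\label{weights}
At every level $j\ge1$, the following hold for $R\ge0$ and bounded Lipschitz functions $f$ on $\R^j$.
\begin{itemize}
\item[(a)] $\int|f|\,|\theta|\,w_R\le C\int(|\nabla f|+|f|/\sigma)\,w_{R+1}$.
\item[(b)] $\int w_R(x',t)\,dt\le Cw'_{R+1}(x')$ for $x'\in\R^{j-1}$. Consequently $\int w_R\le C$.
\item[(c)] There is a bounded Lipschitz function $m$ of $x'\in\R^{j-1}$, not depending on $R$, such that
\[
\int|\nabla m|\,w_R'+\frac1\sigma\int|f-m|\,w_R\le C\int|\nabla f|\,w_{R+3}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) The vector field $U=\theta/\sqrt{|\theta|^2+\sigma^{-2}}$ satisfies
\[
|U|\le1,\qquad U\cdot\theta\ge|\theta|-1/\sigma,\qquad \operatorname{div}U\le de^{|\theta|}/\sigma.
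\]
Moreover $|\nabla\ln w_R+\theta|\le Re^{|\theta|}/\sigma^2$. Now expand $\int\operatorname{div}(|f|Uw_R)=0$. There is no boundary term, since $J$ grows quadratically and $\theta$ is Lipschitz.

(b) Fix $x'$. Put $u=(\theta'(x'),0)$ and $t_*=\partial_jK(u)$. Then $\theta(x',t_*)=u$, the point $t_*$ minimizes $J(x',\cdot)$, and $w_R'(x')=\sqrt{2\pi}\,\sigma w_R(x',t_*)$.

Let $x=(x',t)$ with $t\ge t_*$, so that the last coordinate of $\theta(x)$ is nonnegative. Put $\delta=e^{-|\theta(x)|}/\sigma$ and $v=\theta(x)+\delta e_j$. By (\ref{sc}), $K(v)-v\cdot x\le-J(x)+2$. Applying (\ref{linear}) at $x+re_j$ gives $w_R(x+re_j)\le Ce^{-\delta r}w_R(x)$ for $r\ge0$. Hence
\[
\int_t^\infty w_R(x',r)\,dr\le C\sigma w_{R+1}(x',t)\qquad(t\ge t_*).
\]
The analogous bound holds to the left of $t_*$. Taking $t=t_*$ proves (b). By Fubini's theorem, the two bounds also give
\begin{equation}\label{fiber}
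\int|f(x',t)-f(x',t_*)|\,w_R\,dt\le C\sigma\int|\partial_jf|\,w_{R+1}\,dt .
\end{equation}

(c) Let $m(x')$ be the average of $f(x',\cdot)$ over $[t_*-a,t_*+a]$, where $a=\sigma e^{-|u|}$. On this interval (\ref{local}) applies with $x_0=(x',t_*)$ and $r\le1$. It gives
\begin{equation}\label{window}
w_R'(x')/a\le Cw_{R+1}(x',t)\qquad(|t-t_*|\le a).
\end{equation}
Let $h\in\R^{j-1}$ be the off-diagonal part of the last column of $H(u)$. Then $\nabla t_*=H'(u)^{-1}h$. Positive definiteness gives $h^\top H'(u)^{-1}h\le H_{jj}(u)$, so
\[
|\nabla t_*|^2\le\|H'(u)^{-1}\|\,H_{jj}(u)\le e^{2|u|}\sigma_j^2/\sigma_{j-1}^2\le e^{2|u|}.
\]
This is where the order of the coordinates is used. Also $|\nabla a|\le a\|H'(u)^{-1}\|\le1$. Thus $|\nabla m|$ is at most $3e^{|u|}$ times the average of $|\nabla f|$ over the interval, and (\ref{window}) bounds the first term of (c). For $j=1$ that term is absent.

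Finally, by (b) and (\ref{window}),
\[
|m(x')-f(x',t_*)|\int w_R\,dt\le C\int|f(x',t)-f(x',t_*)|\,w_{R+2}\,dt .
\]
Together with (\ref{fiber}), this bounds the second term.
\end{proof}

\begin{lemma}\label{flux}
At every level $j\ge1$,
\begin{gather}
\tfrac12w_{-d}\le p\le2w_d,\qquad|\ln(q/w_0)|\le d|\theta|+C/\sigma,\label{pq}\\
\Big|\ln\frac{p(x)}{q(x)}-\ln\frac{p(y)}{q(y)}\Big|\le C(1+|x-y|).\label{osc}
\end{gather}
Moreover, there is $R=R(d)$ such that all bounded Lipschitz functions $f$ satisfy
\begin{equation}\label{fluxineq}
\Big|\int f\,(p-q)\Big|\le C\int|\nabla f|\,w_R .
\end{equation}
\end{lemma}

\begin{proof}
\emph{The density $p$.} By (\ref{tilt}) and Lemma \ref{fourier}, $p/(e^{-J}\gamma_\theta(0))$ lies in $[1/2,3/2]$. By (\ref{sc}), the function $u\mapsto\ln\gamma_u(0)$ is $(d/2)$-Lipschitz. This proves the bounds for $p$.

We claim that, for bounded Lipschitz $g$,
\begin{equation}\label{single}
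\Big|\int g\,(p-w_0)\Big|\le C\int\big[|\nabla g|+|g|(|\theta|+1/\sigma)\big]w_d .
\end{equation}
Use a partition of unity with bounded overlap and gradients at most $C/\sigma$ to reduce to the case where the support of $g$ has diameter at most $\sigma$. If $|\theta|\ge1$ on the support, the claim follows from $|p-w_0|\le3w_d$.

Otherwise, let $x_0$ minimize $|\theta|$ on the support. Put $u=\theta(x_0)$ and $E(x)=e^{-J(x_0)-u\cdot(x-x_0)}$. Then $|u|\le1$ and $\lambda\ge\sigma/2$, and (\ref{local}) applies on the support with $r\le2$. There we have
\[
E(x)\gamma_u(0)\le Cw_0(x),\qquad|E(x)\gamma_u(x-x_0)-w_0(x)|\le C(|u|+1/\sigma)w_0(x).
\]
Now use (\ref{tilt}) and apply Lemma \ref{fourier} to $gE$. Since $|u|\le|\theta|$ on the support, (\ref{single}) follows.

\emph{The density $q$.} For $u\in\R^j\subset\R^d$, let $I_u$ be the Legendre transform on $\R^d$ of
\[
\Lambda_u(a)=\Lambda(u+a)-\Lambda(u)-a\cdot\nabla\Lambda(u).
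\]
In the convolution that defines $q(x)$, write the value of $\wt W$ as $\nabla\Lambda(\theta(x))+y$. This gives
\[
q(x)=e^{-J(x)}b(\theta(x)),\qquad b(u)=\text{const}\cdot\int_{\R^d}\exp\Big(-I_u(y)-\frac{y_1^2+\dots+y_j^2}{2s}\Big)dy .
\]
Put $\delta=e^{|u-v|}$. By (\ref{sc}), $\Lambda_u\le\delta\Lambda_v$, so $I_u(y)\ge I_v(y/\delta)$. A change of variables gives $b(u)\le\delta^db(v)$. Thus $\ln b$ is $d$-Lipschitz. Together with the first paragraph and the Lipschitz property of $\theta$, this proves (\ref{osc}).

It also shows that $q=\zeta w_0e^h$, where $\zeta$ is a constant and $|h|\le d|\theta|$. By Lemma \ref{weights}(a,b), $\int|\theta|w_d\le C/\sigma$. Taking $g=1$ in (\ref{single}) gives $|\int w_0-1|\le C/\sigma$. Hence $1/\zeta=\int w_0e^h$ is within $C/\sigma$ of $1$. It is also at least $1/C$, by (\ref{local}) with $x_0=0$ and $r\le1$. So $|\ln\zeta|\le C/\sigma$, which completes (\ref{pq}).

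\emph{The difference.} By (\ref{pq}), $|q-w_0|\le C(|\theta|+1/\sigma)w_d$. Combining this with (\ref{single}) and Lemma \ref{weights}(a), we get
\[
\Big|\int g\,(p-q)\Big|\le C\int(|\nabla g|+|g|/\sigma)\,w_{d+1}.
\]
Take $g=f-m$, with $m$ from Lemma \ref{weights}(c). By parts (b) and (c) of that lemma, the right side is at most $C\int|\nabla f|w_{d+5}$. What remains is $\int m(p-q)=\int m(p'-q')$. This vanishes if $j=1$. For $j>1$, induction on the level bounds it by $C\int|\nabla m|w_R'\le C\int|\nabla f|w_{R+3}$. This proves (\ref{fluxineq}).
\end{proof}

\begin{lemma}\label{coupling}
There is a coupling with $|W-\wt W|\le C$ almost surely.
\end{lemma}

\begin{proof}
We work at level $d$.

\emph{Step 1: coupling $p$ and $q$.} Let $r=R+d$, with $R$ from (\ref{fluxineq}), and let
\[
\Psi(x)=x+r\theta(x)/\sqrt{1+|\theta(x)|^2}.
\]
As a function of $\theta$, this is the gradient of a strongly convex function. So $\Psi$ is a diffeomorphism of $\R^d$, and its Jacobian is at most $C$. We have $J(\Psi(x))\ge J(x)+r(|\theta(x)|-1)$ by convexity, and $|\theta(\Psi(x))|\le|\theta(x)|+r/s$. Therefore $w_R\circ\Psi\le Cw_{-d}$. By (\ref{pq}), every Borel set $E$ satisfies
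\begin{equation}\label{inward}
\int_Ew_R\le C\int_{E^{+r}}\min(p,q).
\end{equation}

Let $F$ be closed. Choose a $(1/l)$-Lipschitz function $f$ with values in $[0,1]$ that equals $1$ on $F^{+(r+1)}$ and $0$ outside $F^{+(r+1+l)}$. Put $D=F^{+(2r+1+l)}\setminus F$. By (\ref{fluxineq}) and (\ref{inward}),
\[
\int_Fp-\int_{F\cup D}q=\int f(p-q)-\int_D[fp+(1-f)q]\le\Big(\frac Cl-1\Big)\int_D\min(p,q).
\]
This is nonpositive for $l=C$. By Strassen's theorem, $p$ and $q$ have a coupling at bounded distance.

\emph{Step 2: removing the noise.} Fix $y,y'$ with $|y-y'|\le C$. Let $\alpha$ be the law of $W$ given $W+\sqrt sG=y$, and $\beta$ the law of $\wt W$ given $\wt W+\sqrt sG=y'$. It suffices to show that $\alpha(F)\le\beta(F^{+C})$ for all closed $F$. We can then integrate over the coupling of Step 1 and apply Strassen's theorem again.

The logarithmic Laplace transform of $\alpha$ is
\[
L_\alpha(v)=v\cdot y+s|v|^2/2+\ln p(y+sv)-\ln p(y).
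\]
That of $\beta$, which we call $L$, is given by the same formula with $q$ and $y'$. As $q$ is log-concave, $0\preceq\nabla^2L\preceq s\,\Id$. Replacing $y'$ by $y$ shifts the argument of $L$ by $(y-y')/s$ and adds a constant, so it changes $L$ by a $C$-Lipschitz function. Hence (\ref{osc}) gives
\[
|(L_\alpha-L)(v)-(L_\alpha-L)(v')|\le C(1+|v-v'|).
\]

Let $\pi$ be either $\alpha$ or $\beta$, and let $\pi_v$ be its tilt by $v$. The last two bounds imply $\int e^{a\cdot(x-\nabla L(v))}\pi_v(dx)\le C$ for all unit vectors $a$. So, for a new and sufficiently large constant $r$, we have $\pi_v(B(\nabla L(v),r))\ge1/2$. Undoing the tilt gives the first of the following bounds, and Markov's inequality gives the second:
\[
\pi(B(\nabla L(v),r))\ge C^{-1}e^{L(v)-v\cdot\nabla L(v)-2r|v|},\qquad\pi(B(x,r))\le Ce^{L(v)-v\cdot x+2r|v|}.
\]

Let $\pi'$ be the other of the two measures, and suppose that $\pi'(B(x,r))>0$. By the second bound, $L(v)-v\cdot x+4r|v|$ tends to infinity with $|v|$. At its minimizer, $|x-\nabla L(v)|\le4r$ and $v\cdot(x-\nabla L(v))=4r|v|$. For this $v$ the two exponents above agree, so $\pi'(B(x,r))\le C\pi(B(x,5r))$. Integrating over $x\in E^{+r}$, we find a constant $C_*\ge1$ such that
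\[
\alpha(E)\le C_*\beta(E^{+6r}),\qquad\beta(E)\le C_*\alpha(E^{+6r})\qquad\text{for all Borel }E .
\]

The measure $\beta$ has a log-concave density with respect to a normal law with covariance $s\,\Id$. It therefore satisfies the Gaussian isoperimetric inequality \cite{BL}:
\[
\Phi^{-1}(\beta(E^{+t}))\ge\Phi^{-1}(\beta(E))+t/\sqrt s .
\]
Choose a constant $t>0$ such that $C_*\Phi(x-t/\sqrt s)\le\Phi(x)$ for all $x\le0$. Put $F_1=F^{+(6r+t)}$. If $\beta(F_1)\le1/2$, then $\alpha(F)\le C_*\beta(F^{+6r})\le\beta(F_1)$. Otherwise
\[
C_*[1-\beta(F_1^{+t})]\le1-\beta(F_1)\le C_*[1-\alpha(F)].
\]
In both cases $\alpha(F)\le\beta(F^{+(6r+2t)})$.
\end{proof}

\subsection{Comparison along Rays}

One scalar estimate is still needed.

\begin{lemma}\label{scalar}
There is an absolute constant $C_0$ with the following property. Let $\eta$ be a sum of independent centered random variables with values in $[-1,1]$, and let $\varsigma^2$ be its variance. Then $\Pr\{\eta>-C_0\}\ge1/3$. Moreover, for all real $r$ and all $\tau_1\ge1$,
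\[
|\Pr\{\eta>r\}-\bP(r/\tau_1)|\le C_0(1+|\varsigma-\tau_1|)^2\frac{\tau_1}{(\tau_1+|r|)^2}.
\]
\end{lemma}

\begin{proof}
The third absolute moments sum to at most $\varsigma^2$. So for $\varsigma>0$ the nonuniform Berry--Esseen inequality \cite{Bikelis} gives
\[
|\Pr\{\eta>r\}-\bP(r/\varsigma)|\le C\varsigma^2/(\varsigma+|r|)^3.
\]
The first claim follows from this when $\varsigma$ is large, and from Chebyshev's inequality otherwise.

Put $\delta=|\varsigma-\tau_1|$. If $\delta\le\tau_1/2$, add to the last display the bound
\[
|\bP(r/\varsigma)-\bP(r/\tau_1)|\le C\delta\tau_1/(\tau_1+|r|)^2,
\]
which comes from the mean value theorem. If $\delta>\tau_1/2$, then $\varsigma\le3\delta$ and $\tau_1\le2\delta$. Chebyshev's inequality then bounds the left side of the claim by $\min(1,9\delta^2/r^2)\le25\delta^2/(\tau_1+|r|)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume that all summands are centered. By Strassen's theorem, we may take the pairs $(X_i,Y_i)$ independent, with $\E[Y_i\mid X_i]=X_i$. Then $X_i$ lies in the convex hull of the support of $Y_i$, so $|Y_i-X_i|\le1$. Let $V_i$ be the conditional covariance matrix of $Y_i$ given $X_i$, and put $V=\sum_{i\le n}V_i$. Each $V_i$ is positive semidefinite with trace at most $1$. Using the Frobenius norm, we regard $(X_i,V_i)$ as a vector in $\R^d$, where $d=k+k(k+1)/2$. Its support has diameter at most $2$.

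\emph{Step 1: the model.} Add $n_0$ further independent pairs $(X_i,V_i)$. In each, $X_i$ is uniform on $B(0,1/2)$, and $V_i$ is independent of $X_i$ and uniform on the positive semidefinite matrices of trace at most $1$. Let $W=(S^*,V^*)$ be the sum of all $n+n_0$ pairs, and let $\Sigma_*$ be the covariance of $S^*$. Define $\Lambda$, $I$ and $\Omega$ for $W$ as before.

After centering and scaling, Lemma \ref{coupling} provides $\wt W=(\wt S,\wt V)$ with density proportional to $e^{-I}$ on $\Omega$ and with $|W-\wt W|\le C$. This constant does not depend on $n_0$. We generate $\wt W$ from $W$ and independent auxiliary randomness.

Condition on the ray from the origin that contains $\wt S$. The radius $\rho=|\Sigma_*^{-1/2}\wt S|$ then has a log-concave density $g$. We claim that $n_0=n_0(k)$ can be chosen so that, on every ray,
\[
g(\sqrt k)<g(\sqrt{k-1/2}),\qquad g(\sqrt k+1)<e^{-1/2}g(\sqrt k+1/2).
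\]
Both strict inequalities hold for the function $\rho^{k-1}e^{-\rho^2/2}$. Along any sequence of examples with $n_0\to\infty$, the central limit theorem shows that $\Sigma_*^{-1/2}\wt S$ converges in law to a standard normal vector. For log-concave densities, this implies locally uniform convergence to the normal density \cite[Proposition 2]{CS}. The claim follows. By log-concavity, it implies
\begin{equation}\label{radial}
g\text{ is nonincreasing on }[\sqrt k,\infty),\qquad\int_\rho^\infty g\le g(\rho)\quad\text{for }\rho\ge\sqrt k+1 .
\end{equation}

With $n_0$ fixed, $\Sigma_*$ is $\Sigma_S$ plus a constant multiple of the identity. So there is $b=b(k)$ such that
\begin{equation}\label{close}
|S-\wt S|\le b,\qquad\|V-\wt V\|\le b,\qquad\Sigma_*^{1/2}B(0,\sqrt k+1)\subset A^{+b}.
\end{equation}

\emph{Step 2: reduction to a ray.} Let $c>b$ be a constant to be chosen. We shall prove, conditionally on the ray containing $\wt S$, that
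\begin{equation}\label{goal}
\Pr\{\wt S\notin A^{+c}\}\le\Pr\{T\notin A\}.
\end{equation}
Averaging over rays then gives the theorem with $c_k=c+b$. All probabilities below are conditional on the ray, and we may assume that the left side of (\ref{goal}) is positive.

Let $\nu$ be the outer unit normal of $A^{+c}$ at the point where the ray leaves this set. Let $a>0$ be the value of $\nu\cdot x$ at that point. Then $\nu\cdot x\le a-c$ on $A$. Define
\[
U=\nu\cdot\wt S,\qquad\eta=\nu\cdot(T-S),\qquad\tau=(\nu^\top\wt V\nu)^{1/2}.
\]
The event $\wt S\notin A^{+c}$ is the event $U>a$. Given $\wt W$ and all the pairs $(X_i,V_i)$, the variable $\eta$ satisfies the assumptions of Lemma \ref{scalar} with $\varsigma^2=\nu^\top V\nu$. By (\ref{close}), $|\varsigma-\tau|\le\sqrt b$.

The variable $U$ is a positive multiple of $\rho$, so it has a log-concave density $f$. Call $y$ \emph{admissible} if $a-c+b\le y\le a$, and put $\ell(y)=\Pr\{U>y\}/f(y)$. By (\ref{close}), an admissible $y$ corresponds to a radius of at least $\sqrt k+1$. For such $y$,
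\begin{equation}\label{mono}
f\text{ is nonincreasing on }[y-\ell(y),\infty),\qquad f(y-r)\le e^{r/\ell(y)}f(y)\quad(r\ge0).
\end{equation}
The first statement follows from (\ref{radial}). For the second, let $-\delta$ be a supergradient of $\ln f$ at $y$. Then $f(y+r)\le e^{-\delta r}f(y)$ for all real $r$, and integration gives $\delta\le1/\ell(y)$.

\emph{Step 3: the noise level varies little along the ray.} For $z=(x,v)\in\Omega$, write $\tau(z)=(\nu^\top v\nu)^{1/2}$. We claim that
\begin{equation}\label{strong}
I(z)+I(z')-2I(\bar z)\ge\tfrac12(\tau(z)-\tau(z'))^2,\qquad\text{where }\bar z=(z+z')/2 .
\end{equation}
Choose $u$ with $\nabla\Lambda(u)=\bar z$. After tilting by $u$, the variable $\nu^\top V^*\nu$ is a sum of independent $[0,1]$-valued variables, and it has mean $\tau(\bar z)^2$. Its logarithmic Laplace transform at $r$ is therefore at most $\tau(\bar z)^2(e^r-1)$. By the definition of $I$,
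\[
I(z)-I(\bar z)-u\cdot(z-\bar z)\ge\sup_r\big\{r\tau(z)^2-\tau(\bar z)^2(e^r-1)\big\}\ge(\tau(z)-\tau(\bar z))^2 .
\]
Adding the same inequality for $z'$ proves (\ref{strong}).

Fix an admissible $y$. Write $\ell=\ell(y)$, and let $\tau_0$ be a median of $\tau$ given $U=y$. The joint density of $(U,\wt V)$ is $e^{-I}$ times a log-concave function of $U$. Apply the Pr\'ekopa--Leindler inequality to its sections at $U=t$, $U=y$ and $U=(t+y)/2$. Restrict the first section to $\{\tau\ge\tau_0+r\}$ and the second to $\{\tau\le\tau_0\}$. By (\ref{strong}),
\[
f(t)\Pr\{\tau\ge\tau_0+r\mid U=t\}\cdot\tfrac12f(y)\le e^{-r^2/2}f\Big(\frac{t+y}2\Big)^2\qquad(r\ge0).
\]
The same bound holds for $\{\tau\le\tau_0-r\}$. For $t\ge y-\ell$, (\ref{mono}) gives $f((t+y)/2)^2\le ef(y)^2$. Integrating in $r$, we obtain
\begin{equation}\label{noise}
f(t)\,\E\big[(1+|\tau-\tau_0|)^2\mid U=t\big]\le Cf(y)\qquad(t\ge y-\ell).
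\end{equation}

\emph{Step 4: the flow across the hyperplane.} Apply Lemma \ref{scalar} with $\tau_1=1+\tau_0$. The function $\tau_1/(\tau_1+|r|)^2$ has integral $2$, so (\ref{noise}) yields
\[
\Pr\{U+\eta>y\}\ge\int_{y-\ell}^\infty f(t)\,\bP\Big(\frac{y-t}{\tau_1}\Big)dt-C_1f(y).
\]
Here $C_1$ depends only on $k$, and not on $c$. The integral exceeds $\Pr\{U>y\}$ by
\[
\int_0^\ell f(y-r)\,\bP(r/\tau_1)\,dr-\int_0^\infty f(y+r)\,\bP(r/\tau_1)\,dr .
\]
By (\ref{mono}), the first term is at least $f(y)\int_0^\ell\bP(r/\tau_1)\,dr$. The second integral is at most this quantity, because $f(y+\cdot)$ is bounded by $f(y)$ and has integral $\ell f(y)$, while $\bP$ is decreasing. Thus every admissible $y$ satisfies
\begin{equation}\label{flow}
\Pr\{U+\eta>y\}\ge\Pr\{U>y\}-C_1f(y).
\end{equation}

\emph{Step 5: absorbing the error.} Put $h=eC_1$ and $c=b+2h+C_0$. Every point of $[a-2h,a]$ is admissible. If $\ell(a)\ge h$, then $f(a-h)\le ef(a)$ by (\ref{mono}), and (\ref{flow}) gives
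\[
\Pr\{U+\eta>a-h\}\ge\Pr\{U>a\}+hf(a)-eC_1f(a)=\Pr\{U>a\}.
\]
If $\ell(a)<h$, then
\[
\Pr\{U>a-2h\}\ge\Pr\{U>a\}+2hf(a)\ge3\Pr\{U>a\},
\]
and $\eta>-C_0$ with conditional probability at least $1/3$ given $U$. In either case
\[
\Pr\{U+\eta>a-2h-C_0\}\ge\Pr\{U>a\}.
\]
On the event on the left, $\nu\cdot T\ge U+\eta-b>a-c$, so $T\notin A$. This proves (\ref{goal}).
\end{proof}

\section{Proof of Theorem \ref{half}}

For sets not covered by Theorem \ref{main} we use Gaussian comparison. This requires a quantile coupling in the spirit of Tusn\'ady's lemma (see \cite{CP}). What matters is that its error is bounded by a \emph{convex} function of a Gaussian vector, with no condition on $\Sigma_S$.

\begin{lemma}\label{quantile}
Let $W$ be as in Section \ref{model}, with covariance $\Sigma$. It can be coupled with a standard normal vector $Z\in\R^{2d}$ so that
\[
|W-\Sigma^{1/2}(Z_1,\dots,Z_d)^\top|\le C(1+|Z|)^6 .
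\]
\end{lemma}

\begin{proof}
Use the notation and coordinates of Section \ref{model}. Put $\wh W=\wt W+\sqrt sG$ and $r=1+|Z|$. The pair $(\wh W,G)$ has a log-concave density proportional to
\[
F(y,g)=e^{-I(y-\sqrt sg)-|g|^2/2},
\]
and $\sup F=1$. Generate its $2d$ coordinates successively, taking the $i$th to be the conditional quantile of order $\Phi(Z_i)$. Then generate $W$ from $\wt W$ by Lemma \ref{coupling}.

\emph{A crude bound.} For a log-concave density $f$ on $\R^m$, the inequality $\sqrt{f(x)f(y)}\le f((x+y)/2)$ gives $\int\sqrt{f\sup f}\le2^m$. Hence the set $\{f\le\varepsilon\sup f\}$ has probability at most $2^m\sqrt\varepsilon$.

Let $F_i$ be the supremum of $F$ when its first $i$ arguments are fixed at the generated values. Fix the first $i-1$ arguments. By log-concavity, $F\le F_i$ whenever the $i$th argument lies on a suitable side of its generated value. That side has conditional probability at least $\bP(|Z_i|)$. So $\bP(|Z_i|)\le4^d\sqrt{F_i/F_{i-1}}$. Multiplying over $i$ gives
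\[
I(\wt W)+|G|^2/2\le Cr^2 .
\]
In particular, $|W-\wh W|\le Cr$. Also $\pm\wt W_j/\sigma_j\le I(\wt W)+\Lambda(\pm e_j/\sigma_j)\le Cr^2$. Let $C_2$ be a large constant. For every $j$ with $\sigma_j\le C_2r^4$, we conclude that $|\wh W_j-\sigma_jZ_j|\le CC_2r^6$.

\emph{The other coordinates.} The indices with $\sigma_j>C_2r^4$ form an initial segment. We show by induction that they satisfy
\begin{equation}\label{quant}
|\wh W_j/\sigma_j-Z_j|\le Cr^3/\sigma_j\le1/r .
\end{equation}
By the induction hypothesis, the preceding standardized coordinates have norm at most $Cr$. Let $f$ be the conditional density of $\wh W_j/\sigma_j$ given them, and put $t_*=\sigma_j^{1/3}$. Apply (\ref{pq}), and (\ref{local}) with $x_0=0$, at levels $j$ and $j-1$. This gives
\[
|\ln(f(t)/\phi(t))|\le C(r+|t|)^3/\sigma_j\le C\qquad(|t|\le t_*).
\]
If $C_2$ is large, log-concavity bounds the mass of $f$ outside $[-t_*,t_*]$ by $C\phi(t_*)\le C\phi(r)/\sigma_j$. Integrating $f-\phi$ over the nearer tail, we obtain
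\[
\Big|\int_{-\infty}^tf-\Phi(t)\Big|\le Cr^3\phi(t)/\sigma_j\qquad(|t|\le r).
\]
The density $\phi$ changes by a bounded factor within distance $1/r$ of $Z_j$. So (\ref{quant}) follows when $C_2$ is large enough.

Finally, $\Sigma^{1/2}$ is diagonal, and its entries differ from the $\sigma_j$ by at most $\sqrt s$. The bounds above therefore prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{half}]
Assume that all summands are centered. Let $\lambda^2$ be the smallest eigenvalue of $\Sigma_T$, and let $\gamma$ be the centered normal law with covariance $\Sigma_T$. Every convex Borel set $E$ satisfies
\begin{equation}\label{BE}
|\Pr\{T\in E\}-\gamma(E)|\le C\sum_i\E|\Sigma_T^{-1/2}Y_i|^3\le\frac C\lambda,\qquad\gamma\big((\partial E)^{+t}\big)\le\frac{Ct}\lambda .
\end{equation}
These are the multivariate Berry--Esseen inequality \cite{Bentkus05} and the bound on the Gaussian surface area of convex sets \cite{Ball}.

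\emph{Step 1: gaining room.} Let $c$ be a large constant depending on $k$, and put $A'=A^{+c\kappa}$. If $A'$ contains $\mathcal E=\Sigma_T^{1/2}B(0,\sqrt k+1)$, then Theorem \ref{main} applied to $A'$ gives the result with $c_k'=c+c_k$. So suppose that it does not. Separating $A'$ from a point of $\mathcal E$ by a hyperplane shows that $\gamma(A')\le\Phi(\sqrt k+1)$.

By Chebyshev's inequality, $A$ meets $B(0,2\sqrt k\,\kappa\lambda)$. Since $A'$ does not contain $\mathcal E$, it follows that $\lambda\ge c/(4\sqrt k)$. For large $c$, (\ref{BE}) now gives $\gamma(A)\ge1/4$. By the Gaussian isoperimetric inequality, $\Phi^{-1}(\gamma(A'))\ge\Phi^{-1}(\gamma(A))+c/\lambda$. Both values of $\Phi^{-1}$ lie in $[-1,\sqrt k+1]$. Hence
\begin{equation}\label{room}
\gamma(A')\ge\Pr\{T\in A\}+\frac{c\,\phi(\sqrt k+1)-C}{\lambda}.
\end{equation}

\emph{Step 2: a convex Gaussian event.} Apply Lemma \ref{quantile} to $S$ within the range of $\Sigma_S$, adding independent normal coordinates if necessary. We get a standard normal $Z\in\R^{2k}$ and a matrix $L$ with $LL^\top=\Sigma_S$ such that
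\[
|S-LZ|\le\psi(Z),\qquad\text{where }\psi(z)=C(1+|z|)^6 .
\]
Let $N$ be an independent centered normal vector with covariance $\Sigma_T-\Sigma_S$. Then $LZ+N$ has law $\gamma$. Define
\[
D_y=\{z:\ B(Lz+y,\psi(z))\subset A'\}.
\]
These sets are bounded, since $A'$ lies in a half-space. The set of pairs $(z,y)$ with $z\in D_y$ is convex, since $\psi$ is convex. Also, $Z\in D_0$ implies $S\in A'$.

If $LZ+N\in A'$ but $Z\notin D_N$, then $LZ+N$ lies within $\psi(Z)$ of $\partial A'$. Write $(Z,N)$ as a linear image of a standard normal vector in $\R^{3k}$ that extends $Z$. On $\{i\le|Z|<i+1\}$, the density of this vector is at most $Ce^{-i^2/4}$ times the normal density with covariance $2\,\Id$. The second bound in (\ref{BE}), rescaled, therefore gives
\[
\gamma(A')-\Pr\{Z\in D_N\}\le\sum_{i\ge0}Ce^{-i^2/4}\frac{(i+2)^6}\lambda\le\frac C\lambda .
\]
By (\ref{room}), we can choose $c$ so large that
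\begin{equation}\label{strict}
\Pr\{Z\in D_N\}>\Pr\{T\in A\}\ge1/2 .
\end{equation}

\emph{Step 3: removing $N$.} Put $h(y)=\Phi^{-1}(\Pr\{Z\in D_y\})$. Ehrhard's inequality \cite{Ehrhard} states that $\Phi^{-1}$ of Gaussian measure is concave under Minkowski combinations of convex sets. It gives $h(y)+h(-y)\le2h(0)$ when both terms on the left are finite. For real $x$ and $t$ we have $\Phi(x+t)+\Phi(x-t)\le\max(1,2\Phi(x))$. Consequently
\[
\Pr\{Z\in D_y\}+\Pr\{Z\in D_{-y}\}\le\max\big(1,\,2\Pr\{Z\in D_0\}\big).
\]
This also holds when one of the two probabilities on the left is zero. Since $N$ is symmetric, averaging gives $\Pr\{Z\in D_N\}\le\max(1/2,\Pr\{Z\in D_0\})$. In view of (\ref{strict}),
\[
\Pr\{S\in A'\}\ge\Pr\{Z\in D_0\}\ge\Pr\{Z\in D_N\}>\Pr\{T\in A\}.\qedhere
\]
\end{proof}

\end{document}
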